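# OPTIMAL EDGE REVERSAL IN INFLUENCE DIAGRAMS IN TIME EXPONENTIAL ONLY IN THE NUMBER OF ADDED EDGES

Claude

*Autonomous unpublished manuscript*

Reversing edges of an influence diagram by Bayes rule usually introduces new edges, and their number depends on the order of reversal. Smith (1989) asked how to find an order which adds the fewest when the directions of some edges are prescribed. It is shown that such an order can be found in time $c^k n^{O(1)}$, where $n$ is the number of nodes, $k$ is the least number of additional edges and $c$ is an absolute constant. The problem is NP-hard, and under the exponential time hypothesis $c^k$ cannot be replaced by $2^{o(k)}$. The nodes may also be required to fall into ordered tiers. Whether all additional edges can be kept away from a given set of nodes is decided in polynomial time.

*Key words and phrases.* Ancestral graphs, conditional independence, edge reversal, fixed-parameter algorithms, influence diagrams.

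**1. Introduction.** An influence diagram (I.D.) is usually elicited with causes before effects, and is then used to reason from effects to causes. The theorem of Howard and Matheson (1981) allows an edge $a\to b$ to be reversed when there is no other directed path from $a$ to $b$. The price is that each of the two nodes inherits the direct predecessors (d.p.'s) of the other. Every edge added in this way discards some conditional independence (c.i.) supplied by the client.

Smith (1989) derived the reversal theorem from three properties of c.i., now called the semigraphoid axioms. In his Section 7 he left open how to order the reversals so as to add the fewest edges, when some edges must be reversed and certain others kept. He suggested making the ancestors of the reversed edges decomposable. This can be far from optimal. Let $p\to x\to y$, give $p$ a set of $m$ unconnected d.p.'s, and ask for $x\to y$ to be reversed. One additional edge suffices, while the suggested construction adds at least $m(m-1)/2$.

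We prove the following for an arbitrary I.D. on $n$ nodes.

1. If directions are prescribed for any set of its edges, and the nodes are possibly divided into ordered tiers, an optimal sequence of reversals can be found in time $c^kn^{O(1)}$. Here $k$ is the least number of additional edges (Corollary 6.2). The degrees, the number of prescribed directions and the number of edges to be reversed are unrestricted.
2. A greedy procedure decides in polynomial time whether the constraints can be met with no additional edge at any node of a given set (Theorem 7.2).
3. The minimisation problem is NP-hard, and under the exponential time hypothesis it cannot be solved in time $2^{o(k)}n^{O(1)}$ (Theorem 8.1). If the order of arbitrarily many unconnected pairs may be prescribed, it becomes W[2]-hard in $k$ (Theorem 8.2).

Two extreme cases were already understood. Whether $k=0$ can be decided by the methods of Dor and Tarsi (1992) and Meek (1995). The case where the entire final ordering is prescribed was studied by Shachter, Andersen and Poh (1990) and Matzkevich and Abramson (1993b), and solved by Peña (2011). Van Oostrum, van Hintum and Ay (2022) study inversions of a whole diagram. Related minimisation problems were proved NP-hard by Matzkevich and Abramson (1993a) and Chickering, Heckerman and Meek (2004). I know of no published algorithm for Smith's problem with running time of the form $f(k)n^{O(1)}$.

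The closest undirected problem is minimum fill-in. Cai (1996) and Kaplan, Shamir and Tarjan (1999) solved it in time $c^kn^{O(1)}$, and Fomin and Villanger (2013) in time subexponential in $k$. Our main theorem is proved for maximal ancestral graphs and includes the former bound, with a larger constant. Theorem 8.1 shows that, under the same hypothesis, the latter bound does not carry over.

For fill-in one can guess a missing chord, insert it and start again. In an I.D. an inserted edge changes the dependence between other nodes, so even a correct guess may spoil the optimum. We instead search for a node which can be placed last without loss. Sections 2 to 4 describe such nodes, and Section 5 shows how to find them all with $O(k)$ guesses, each from a list of bounded length.

**2. Separation, margins and admissible diagrams.** We identify an I.D. with its acyclic directed graph. A numbering $\alpha$ of the nodes is *compatible* with the graph if every edge goes from an earlier node to a later one. The I.D. then states that

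$$w \perp\!\!\!\perp \{u:\alpha(u)<\alpha(w)\}\setminus P(w)\mid P(w)\quad\text{for each node } w, \tag{2.1}$$

where $P(w)$ is the set of d.p.'s of $w$.

A margin of an I.D. need not be an I.D., so we use the graphs of Richardson and Spirtes (2002). Their edges have the forms $a\to b$, $a\leftrightarrow b$ and $a-b$, with at most one edge between two nodes. Adjacent nodes are *neighbours*, and $N[v]$ consists of $v$ and its neighbours.

A node $a$ is *anterior* to $b$ if $a=b$ or there is a path from $a$ to $b$ whose edges are undirected or directed towards $b$. Write $\operatorname{ant}(S)$ for the set of nodes anterior to some node of $S$, and call $S$ *closed* if $\operatorname{ant}(S)=S$. A graph is *ancestral* if, whenever an edge between $a$ and $b$ has an arrowhead at $b$, the node $b$ is not anterior to $a$ and lies on no undirected edge.

An interior node of a path or walk is a *collider* if both its edges there have arrowheads at it. By following edges from their tails one sees that

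$$\text{every node of a walk is anterior to an end or to a collider of the walk.} \tag{2.2}$$

A *collider path* is a path whose interior nodes are all colliders. A single edge counts as one. For closed $A$, let $\Gamma(A)$ be the undirected graph on $A$ in which two nodes are *joined* when some collider path within $A$ connects them. For disjoint sets, $Z$ *separates* $X$ from $Y$ if it does so in $\Gamma(\operatorname{ant}(X\cup Y\cup Z))$. An ancestral graph is *maximal* if every nonadjacent pair is separated by some set. In such a graph,

$$\text{nodes } a,b \text{ which are joined in } \Gamma(\operatorname{ant}(a,b)) \text{ are adjacent.} \tag{2.3}$$

We use two published results.

**(A)** An I.D. is a maximal ancestral graph. A c.i. statement on disjoint sets follows from (2.1) by Smith's three properties if and only if it is a separation statement [Verma and Pearl (1988), Geiger, Verma and Pearl (1990), Lauritzen, Dawid, Larsen and Leimer (1990)].

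**(B)** Let $v$ be a node of a maximal ancestral graph $G$. Define $G/v$ on the other nodes by making $a,b$ adjacent when no set avoiding $v$ separates them, with an arrowhead at $b$ exactly when $b$ is not anterior to $a$ in $G$. Then $G/v$ is a maximal ancestral graph, and its separation statements are those of $G$ which do not involve $v$ [Richardson and Spirtes (2002), Section 4.2].

From now on $G$ is a maximal ancestral graph. Two nonadjacent nodes connected by a collider path are *partners*. In an I.D. these are unconnected d.p.'s of a common node. A nonadjacent pair is *open at* $v$ if every set which separates it contains $v$. The pairs open at $v$ are thus the new adjacencies of $G/v$.

**LEMMA 2.1.** *A nonadjacent pair $\{a,b\}$ is open at $v$ if and only if both $a$ and $b$ are joined to $v$ in $\Gamma(\operatorname{ant}(a,b))$.*

PROOF. If both are joined to $v$, the path $a,v,b$ is present in every graph used to test their separation. Conversely, if $\operatorname{ant}(a,b)\setminus\{a,b,v\}$ does not separate them, then by (2.3) this path is present in $\Gamma(\operatorname{ant}(a,b))$. □

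In particular $G/v$ can be computed in polynomial time. Also, the ends of a collider-free path $a,v,b$ are either adjacent or open at $v$.

An I.D. $H$ with compatible numbering $\alpha$ is *implied* by $G$ if its statements (2.1) are separation statements of $G$. By (A), this agrees with Smith's definition when $G$ is an I.D. Put

$$A_w=\operatorname{ant}\{u:\alpha(u)\le\alpha(w)\}.$$

Let $G_\alpha$ be the I.D. which has the edge $u\to w$ when $u$ is earlier than $w$ and some path from $u$ to $w$ in $\Gamma(A_w)$ has all its interior nodes later than $w$.

**LEMMA 2.2.** (i) *An I.D. compatible with $\alpha$ is implied by $G$ if and only if it contains $G_\alpha$.*

(ii) *Let $w$ be the later of $a$ and $b$. They are adjacent in $G_\alpha$ if they are connected by a collider path within $A_w$, or by a collider-free path whose interior is later than $w$, or if they are open at a node later than $w$.*

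(iii) *If $v$ is last in $\alpha$, its d.p.'s in $G_\alpha$ are its neighbours and partners, and deleting $v$ from $G_\alpha$ leaves $(G/v)_\alpha$.*

PROOF. A set of earlier nodes separates $w$ from the remaining earlier nodes exactly when it contains the first earlier node on every path from $w$ in $\Gamma(A_w)$. This gives (i). Part (ii) follows from the definition, (2.2) and Lemma 2.1. In (iii), $A_v$ contains every node, and by (i) the d.p.'s of the other nodes are determined by separation statements not involving $v$. □

Our constraints consist of an ordered partition of the nodes into *tiers* and a set $F$ of ordered pairs. If $(u,w)\in F$, call $w$ an *$F$-successor* of $u$. A numbering is *admissible* if it respects the order of the tiers and places each node before its $F$-successors. We assume that one exists, which is a test of acyclicity. An I.D. is *admissible* if it is compatible with an admissible numbering and implied by $G$. Its *additional edges* are those whose ends are not adjacent in $G$.

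Let $j$ be the number of pairs in $F$ which are not adjacent in $G$. Every adjacency of $G$ persists in an implied I.D., so the other pairs of $F$ simply prescribe directions of edges. Smith's problem is the case where $G$ is an I.D., there is one tier and $j=0$. Tiers allow us also to require, for example, that the observed nodes precede all the others.

Call a node *eligible* if it lies in the last nonempty tier and has no remaining $F$-successor. To *remove* $v$ is to record its neighbours and partners as its d.p.'s and replace $G$ by $G/v$. By Lemma 2.2(iii), removing eligible nodes until none remain constructs $G_\beta$ for an admissible numbering $\beta$, the reverse of the order of removal.

**3. From numberings to edge reversals.** The next lemma shows that it is enough to find a good numbering. The result is known [Peña (2011); compare Chickering (2002)], and we include a short proof.

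**LEMMA 3.1.** *If $G$ is an I.D. and $\alpha$ is any numbering, a sequence of at most $n(n-1)/2$ Howard–Matheson reversals taking $G$ to $G_\alpha$ can be found in polynomial time.*

PROOF. Let $v$ be last in $\alpha$. Let $t(u)$ be the least value of $\alpha$ on $u$ and its descendants, so that $A_w=\{u:t(u)\le\alpha(w)\}$. Since $t$ does not decrease along edges, $G$ has a compatible numbering along which $t$ does not decrease. List the edges $v\to c_1,\dots,v\to c_m$ in that order and reverse them in turn. After the $i$th reversal the numbering is compatible again if $v$ is moved to just after $c_i$. Hence each reversal is permitted.

In the resulting graph $G'$ no edge leaves $v$, and $v$ has the same d.p.'s as in $G_\alpha$. Let $G''$ be $G'$ with $v$ deleted, and take $w\ne v$. If $c_i\in A_w$, then $v,c_1,\dots,c_i\in A_w$, so $c_i$ and all its new d.p.'s, like its old ones other than $v$, are joined to $v$ in $\Gamma(A_w)$. Therefore $A_w\setminus\{v\}$ is closed in $G''$, and two nodes joined within it in $G''$ are joined in $\Gamma(A_w)$ directly or through $v$. It follows that $(G'')_\alpha\subseteq G_\alpha$.

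By induction, reversals take $G''$ to $(G'')_\alpha$. They are also permitted in $G'$ and leave the d.p.'s of $v$ unchanged. The outcome is a subgraph of $G_\alpha$ implied by $G$, so it equals $G_\alpha$ by Lemma 2.2(i). □

**4. Removing a node without loss.**

**LEMMA 4.1.** *Let $z$ be a neighbour of $v$ which belongs to no pair open at $v$, and let $A$ be a closed set containing $v$ and $z$. Then every node $y\ne z$ joined to $v$ in $\Gamma(A)$ is joined to $z$ in $\Gamma(A)$.*

PROOF. Take a collider path $y=c_0,c_1,\dots,c_m=v$ within $A$. We may assume that $z$ is not on it. Let $i$ be least such that $c_i$ is adjacent to $z$ and $c_i,\dots,c_m\in\operatorname{ant}(c_i,z)$. The index $m$ has this property. If $i=0$, or if $c_i$ is a collider on $c_{i-1},c_i,z$, then $c_0,\dots,c_i,z$ is the required collider path.

Otherwise $c_i\in\operatorname{ant}(c_{i-1},z)$, so both $c_{i-1}$ and $z$ are joined to $v$ in $\Gamma(\operatorname{ant}(c_{i-1},z))$. They are not open at $v$, so they are adjacent by Lemma 2.1. This contradicts the choice of $i$. □

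A *cluster* of an I.D. is a set consisting of a node and some of its d.p.'s. The clusters of size two are the adjacent pairs. Clusters are the sets recorded by the characteristic imset of Studený, Hemmecke and Lindner (2010).

**DEFINITION.** An eligible node $v$ is *safe* for $\alpha$ if:

1. both members of every pair open at $v$ are earlier than $v$;
2. every partner of $v$ is earlier than $v$ and is joined to $v$ in $\Gamma(A_v)$.

An eligible node is *free* if it has no partner and no pair is open at it.

A free node is safe for every numbering. Free nodes play the part of the sinks of Dor and Tarsi (1992), and are related to the removable nodes of Mokhtarian, Akbari, Ghassami and Kiyavash (2021).

**LEMMA 4.2.** *If $v$ is safe for $\alpha$, then $(G/v)_\alpha\subseteq G_\alpha$. Moreover, every set consisting of $v$ and some of its neighbours and partners is a cluster of $G_\alpha$.*

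PROOF. Any neighbour or partner of $v$ which is later than $v$ satisfies the hypothesis on $z$ in Lemma 4.1.

Apply Lemma 2.2(iii) to $\alpha$ with $v$ moved to the last place. An edge $u\to w$ of $(G/v)_\alpha$ then gives a path from $u$ to $w$ in $\Gamma(A_w)$ whose interior nodes are later than $w$ or equal to $v$. If $v$ is on this path and is earlier than $w$, the node following $v$ is later than $v$, and Lemma 4.1 allows $v$ to be bypassed. In every case $u\to w$ is an edge of $G_\alpha$.

Now let $T$ be a set of the stated kind, with latest member $w$. Every member of $T\setminus\{v\}$ is joined to $v$ in $\Gamma(A_w)$. Using Lemma 4.1 when $w\neq v$, every member of $T\setminus\{w\}$ is joined to $w$ in $\Gamma(A_w)$, and so is a d.p. of $w$ in $G_\alpha$. □

**5. Finding a node to remove.** Fix an admissible I.D. $H$ with at most $k$ additional edges, and a compatible admissible numbering $\alpha$. The algorithm knows neither. Call a node *marked* if an additional edge of $H$ points to it, or if it is the second member of one of the $j$ nonadjacent pairs of $F$. At most $k+j$ nodes are marked.

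In this section $G$ denotes the graph left after some safe nodes have been removed, and we assume it is nonempty. The sets $A_w$ refer to this graph. By Lemma 4.2,

$$G_\alpha\subseteq H. \tag{5.1}$$

Removal destroys no adjacency between remaining nodes. So if two nodes are nonadjacent in $G$ but adjacent in $H$, the later one is marked. We shall use this repeatedly, together with Lemma 2.2(ii) and (5.1).

A *state* consists of $G$ and a stack of its nodes, increasing in $\alpha$ from bottom to top. Each node on the stack may have some earlier nodes *attached* to it. Let $Y$ be the set of all stacked and attached nodes. A node is *high* if it lies in the last nonempty tier and is later than every stacked node. Only high nodes will be pushed onto the stack. Thus every node of $Y$ is earlier than every high node, and a node later than the top node, or later than a high node, is high.

A partner $p$ of the top node $v$ is *settled* if $p\in Y$ and no set containing $Y\setminus\{p,v\}$ separates $p$ from $v$. Equivalently, $p\in Y$ and $p$ is joined to $v$ in $\Gamma(\operatorname{ant}(Y))$.

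There are four kinds of *correct move*.

(a) Push a high marked node.

(b) Take a node $v$ which is high or on top, and a pair open at $v$ which is not contained in $Y$ and whose members are both earlier than $v$. Push $v$ if it is high, and attach the pair to it.

(c) Attach two earlier nodes to the top node, so that an unsettled partner becomes settled.

(d) Remove a safe node which is high or on top. In the latter case pop it and discard its attachments.

A list is *short* if its length is bounded by an absolute constant and it can be computed in polynomial time without knowing $H$ or $\alpha$. Each proof of the existence of a short list will distinguish a bounded number of cases depending on $H$ and $\alpha$. In each case it names an answer using only the state, the constraints and the nodes already named. The list is obtained by carrying out every case and dropping those in which a construction fails.

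**LEMMA 5.1.** *There is a short list containing a correct move or a high node.*

PROOF. If the stack is empty, any node in the last nonempty tier is high. Otherwise let $v$ be on top. If $v$ has an $F$-successor, that node is high. If some pair open at $v$ is not contained in $Y$, choose one. Either one of its members is high or move (b) is correct.

Next suppose that $v$ has an unsettled partner. Take a shortest collider path $v,c_1,\dots,c_m,p$ to such a partner. For $i\ge2$, the node $c_i$ is a settled partner or a neighbour of $v$. In the second case its edge with $v$ has no arrowhead at $c_i$, since the path could otherwise be shortened. Hence $c_2,\dots,c_m\in\operatorname{ant}(Y)$. Either $c_1$ or $p$ is high, or attaching both is a correct move (c).

If none of these situations occurs, $v$ is safe, because $\operatorname{ant}(Y)\subseteq A_v$. □

The next lemma concerns an undirected graph $\Sigma$, which will be $G$ with its arrowheads ignored. Nodes $v,v'$ are *twins* if $N[v]=N[v']$. For $u\notin N[v]$, let $C_v(u)$ be the component of $\Sigma-N[v]$ containing $u$. Say that $v$ *faces* $u$ if $u\notin N[v]$ and every neighbour of $v$, other than its twins, has a neighbour in $C_v(u)$. This relation is preserved when either node is replaced by a twin. The lemma is a variant of the moplex theorem of Berry and Bordat (1998).

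**LEMMA 5.2.** *Let $Q$ be a component of $\Sigma-N[r]$. Then some node of $Q$ faces $r$, or two nodes of $Q$ face each other.*

PROOF. Use induction on the number of nodes. Choose $v\in Q$ with $C=C_v(r)$ as large as possible. Let $Z$ consist of the nodes outside $C$ with a neighbour in $C$, and let $W$ be the component of $\Sigma-Z$ containing $v$. Then $W$ misses $C\cup Z\supseteq N[r]$, so $W\subseteq Q$. For $v'\in W$ we have $C\subseteq C_{v'}(r)$, and equality holds by the choice of $v$. Hence every node of $W$ is adjacent to every node of $Z$.

If $W$ is complete, its nodes are twins and $v$ faces $r$. Otherwise apply the inductive hypothesis within $W$ to a node $r_1$ which has a non-neighbour there. We obtain two nodes facing each other, or a node $v_1$ facing $r_1$. In the latter case apply it again within $W$, to $v_1$ and the component containing $r_1$. We obtain two nodes facing each other, or a node $v_2$ of that component facing $v_1$, and then $v_1$ also faces $v_2$.

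Two nodes which face each other within $W$ also do so in $\Sigma$, since the neighbours outside $W$ of any node of $W$ are exactly the nodes of $Z$. □

Call a node *plain* if it has no partner and all its $F$-successors are its neighbours. The members of a pair open at a plain node are neighbours of that node, by Lemma 2.1. Let $R$ be a set of plain nodes. On a chordless path the two nodes next to a collider are partners. Therefore

$$\text{a chordless path with at most one node outside } R \text{ has no collider.} \tag{5.2}$$

An *exit* from $R$ is an adjacent pair $(q,u)$ such that $q\in R$, $u\notin R$, $u$ is high and $q\in A_u$.

**LEMMA 5.3.** *Let $r\in R$ be high, and let $b$ be a later neighbour of $r$ such that $b\notin R$ or $N[b]\not\subseteq N[r]$. Then there is a short list containing a correct move or an exit from $R$.*

PROOF. If $b\notin R$, then $(r,b)$ is an exit. If $r$ is marked, push it. Assume that neither holds, and let $Q$ be a component of $\Sigma-N[r]$ containing a neighbour of $b$.

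Consider a chordless path which begins $r,b$, continues in $Q$, and has all its nodes except possibly the last in $R$. By (5.2) it has no collider. All its nodes after $r$ are later than $r$, because the first earlier one would make $r$ marked.

If $Q\not\subseteq R$, take such a path to a node $u\in Q\setminus R$ nearest to $b$ within $Q\cup\{b\}$. Then $u$ is high, and the preceding node lies in $\operatorname{ant}(r,u)\subseteq A_u$ by (2.2). This gives an exit.

Suppose that $Q\subseteq R$. Then every node of $Q$ is later than $r$. Apply Lemma 5.2, and replace each node obtained by a twin which has no $F$-successor among its twins. If two nodes are obtained, consider the later one. In this way we have a high node $v\in Q$ facing an earlier node $u\in Q\cup\{r\}$. If $v$ is marked, push it. Assume it is not.

Let $z$ be a neighbour of $v$ which is not a twin. There is a path from $z$ to $u$ whose other nodes avoid $N[v]$. If this path has a node outside $Q$, the first such node is a neighbour of $r$. In that case stop there and step to $r$. Now shorten the path to a chordless one and prefix $v$. The result is a chordless path beginning $v,z$, with at most one node outside $R$, and ending at a non-neighbour earlier than $v$. If $z$ were later than $v$, the first node on it earlier than $v$ would make $v$ marked. So $z$ is earlier than $v$.

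It follows that $v$ has no $F$-successor. A twin of $v$ belongs to no pair open at $v$, being adjacent to all the other neighbours. Hence $v$ is safe, and move (d) is correct. □

**LEMMA 5.4.** *Given a high node $w\in R$, there is a short list containing a correct move or an exit from $R$.*

PROOF. Call $e\in R\setminus Y$ *extreme* if no $e'\in R\setminus Y$ has $N[e']\subsetneq N[e]$, and no twin of $e$ in $R\setminus Y$ is an $F$-successor of $e$. Since $F$ is acyclic, each $b\in R\setminus Y$ has an extreme node $b^*$ with $N[b^*]\subseteq N[b]$.

First suppose that $w$ is extreme. If it has an $F$-successor, call that node $b$. If it has none, and all pairs open at $w$ lie in $Y$, then $w$ is safe. Otherwise choose a pair open at $w$ which is not contained in $Y$. Either move (b) is correct or a member $b$ of this pair is later than $w$, and such a member is not a twin of $w$. Whichever way $b$ was obtained, it is a high neighbour, so $b\notin Y$. Since $w$ is extreme, $b\notin R$ or $N[b]\not\subseteq N[w]$, and Lemma 5.3 applies.

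In general, follow $F$-successors from $w$. Either we leave $R$, which gives an exit, or we reach a high node of $R$ with no $F$-successor. Rename this node $w$. If all pairs open at $w$ lie in $Y$, it is safe. Otherwise choose one which does not. Replace each of its members $b$ for which $b\in R\setminus Y$ and $N[b]\subseteq N[w]$ by $b^*$.

A replacement only shrinks a closed neighbourhood, so the new pair still consists of two distinct nonadjacent neighbours of $w$. If a replacement was made, one member is plain and outside $Y$. Then $w$ is not a collider between them. In every case the new pair is open at $w$ and is not contained in $Y$.

Either move (b) is correct or a member of the new pair is later than $w$. If that member came from a replacement, it is high and extreme, and the first case applies to it. If not, Lemma 5.3 applies. □

**LEMMA 5.5.** *Given a high node which is not plain, there is a short list containing a correct move.*

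PROOF. For nonadjacent $x,p$, let $K(x,p)$ be the set of nodes $c$ such that $x,c,p$ is a collider path. Let $L(x,p)$ consist of these nodes and their descendants. Since $G$ is ancestral, $x\notin L(x,p)$.

*Step 1. A correct move can be listed if $x$ is high and not plain, and $K(x,p)$ is empty for all $p$.*

An $F$-successor of $x$ which is not a neighbour is high and marked. If there is none, take a shortest collider path $x,c_1,\dots,c_m,p$ to a partner. Here $m\ge2$, and as in Lemma 5.1, $c_2,\dots,c_m\in\operatorname{ant}(x)$.

The nodes $c_1,p$ are nonadjacent. For an edge between them with an arrowhead at $c_1$ would put $c_1$ in $K(x,p)$. An edge without one would put the whole path in $\operatorname{ant}(x,p)$, contrary to (2.3).

Let $w$ be the latest of $x,c_1,p$. The whole path lies in $A_w$, and $w$ is the later member of $\{x,p\}$ or of $\{c_1,p\}$. So $w$ is high and marked.

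*Step 2. Let $x$ be high and let $x,p$ be nonadjacent in $H$. Then every node of $L=L(x,p)$ is high. Moreover, a correct move can be listed from any adjacent pair $q\in L$, $u\notin L$ with $q\in A_u$.*

Let $w$ be the later of $x,p$. No node of $K(x,p)$ lies in $A_w$, since $x,p$ are nonadjacent in $H$. As $A_w$ is closed, it misses $L$. Thus all nodes of $L$ are later than $w$. So is $u$, because $q\in A_u$.

Take a directed path $q_0\to\cdots\to q_l=q$ with $q_0\in K(x,p)$. It lies in $L\cap A_u$. Let $i$ be least such that $q_i$ is adjacent to $u$. Their edge has an arrowhead at $q_i$, since $u\notin L$.

If $i>0$, put $y=q_{i-1}$. If $i=0$, then $u$ cannot be adjacent to both $x$ and $p$. It would be a later noncollider between them, making them adjacent in $H$. In this case let $y$ be one of $x,p$ which is not adjacent to $u$.

In both cases $u,q_i,y$ is a collider path with nonadjacent ends and $q_i\in A_u$. The later of $u,y$ is therefore high and marked.

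*Step 3.* Let $x$ be the given node. By Step 1 we may choose $p$ with $K(x,p)\ne\emptyset$. If $x,p$ are adjacent in $H$, push the later of them. Assume they are not, so that all nodes of $L(x,p)$ are high.

As long as there are $x'\in L(x,p)$ and $p'$ with $\emptyset\ne K(x',p')\subseteq L(x,p)$, replace $(x,p)$ by $(x',p')$. The set $L(x,p)$ shrinks strictly each time, and no knowledge of $H$ is used. The final $x$ is high. If the final $x,p$ are adjacent in $H$, push the later of them. Otherwise Step 2 applies to the final set $L=L(x,p)$.

If all nodes of $L$ are plain, apply Lemma 5.4 with $R=L$ to any one of them. An exit is dealt with by Step 2.

Otherwise take $x'\in L$ which is not plain. By Step 1 we may choose $p'$ with $K(x',p')\neq\emptyset$. Since the replacements have stopped, this set contains a node $u\notin L$. If $x',p'$ are adjacent in $H$, push the later of them. If they are not, $u$ is later than $x'$, so $x'\in A_u$ and Step 2 applies to the pair $x',u$. □

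**PROPOSITION 5.6.** *In every state there is a short list containing a correct move.*

PROOF. By Lemma 5.1 we may start from a high node. If it is plain, apply Lemma 5.4 with $R$ the set of all plain nodes. We are left with a correct move or a high node which is not plain, and Lemma 5.5 applies to the latter. □

**6. An optimal reversal theorem.**

**THEOREM 6.1.** *There is an absolute constant $c$ with the following property. Let $G$ be a maximal ancestral graph on $n$ nodes, with tiers and a set $F$ as in Section 2, of which $j$ pairs are nonadjacent. Given $k$, one can list at most $c^{k+j}$ admissible numberings, in time $c^{k+j}n^{O(1)}$, such that for every admissible I.D. $H$ with at most $k$ additional edges, some listed $\beta$ satisfies*

$$\text{every cluster of } G_\beta \text{ is a cluster of } H. \tag{6.1}$$

PROOF. Start with an empty stack. In each state, first remove free nodes which are outside $Y$ or on top, for as long as there are any, popping a top node when it is removed. If no node remains, output the reverse of the order of removal. Otherwise, if fewer than $4k+j$ moves have been made, try each move in the list of Proposition 5.6. Reject any move which cannot be carried out or which would remove an ineligible node.

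The search tree has bounded degree and depth at most $4k+j$, and every output is admissible. This gives the bounds on time and on the length of the list.

Fix $H$ and $\alpha$, and follow a branch of correct moves. Every node removed on it is safe. By Lemma 4.2, (5.1) is maintained and every recorded cluster is a cluster of $H$. It remains to show that at most $4k+j$ correct moves can be made, for then this branch ends with an output.

There are at most $k+j$ moves (a), because a node leaves the stack only when it is removed.

The pair attached in a move (b) is an additional edge of $H$. While $v$ is on the stack, the pair stays in $Y$, and by (B) it stays open at $v$ or becomes adjacent. Once $v$ is removed the pair is adjacent. So no pair is used twice, and there are at most $k$ moves (b).

A partner $p$ settled in a move (c) gives an additional edge $p\to v$ of $H$. Whenever $v$ is again on top, $Y$ contains what it contained after that move. By (B), $p$ is then still settled or has become a neighbour. So there are at most $k$ moves (c).

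The node removed in a move (d) is not free. It therefore has a partner, or there is a pair open at it. By safety, the corresponding nonadjacent pair is an edge of $H$. After the removal this pair has lost a member or has become adjacent. Thus the number of edges of $H$ between remaining nonadjacent nodes falls. This number is initially at most $k$ and never rises, so there are at most $k$ moves (d). □

**COROLLARY 6.2.** *Let directions be prescribed for any set of edges of an I.D. on $n$ nodes, possibly together with tiers, and suppose some numbering satisfies these constraints. Let $k$ be the least number of additional edges in an implied I.D. which satisfies them. Then a sequence of Howard–Matheson reversals which satisfies them and adds exactly $k$ edges can be found in time $c^kn^{O(1)}$. No sequence which satisfies them adds fewer.*

PROOF. Here $j=0$. Apply Theorem 6.1 with bounds $0,1,2,\dots$ until some listed $G_\beta$ has no more additional edges than the current bound. By (6.1) for clusters of size two, this first happens at $k$. Then apply Lemma 3.1. Every sequence of reversals yields an implied I.D., so none does better. □

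The reversals are justified by Smith's three properties alone. The resulting diagram is therefore valid without any positivity condition, and also for c.i. defined through best linear estimates.

NOTE. Property (6.1) allows other criteria. If each node $u$ takes $r_u$ values, an I.D. has $\sum_T\prod_{u\in T}(r_u-1)$ free parameters, the sum being over its clusters. So the same list contains a diagram with the fewest parameters among the admissible diagrams with at most $k$ additional edges.

We may also require directed edges which are absent from $G$. Put them in $F$ and add them to each listed $G_\beta$. They count as additional edges, so $j\le k$ and the running time keeps its form.

The constant $c$ given by the proof is large, and no attempt has been made to reduce it.

**7. Sparing a given set of nodes.** A client may tolerate additional edges in one part of a model but not in another. Say that an I.D. *spares* a node if no additional edge is incident with it. Sparing a given set requires no search.

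**LEMMA 7.1.** *Suppose that $G_\alpha$ spares $x$, and that $x$ and $y$ are distinct nodes no later than $w$. If some path from $x$ to $y$ in $\Gamma(A_w)$ has its interior later than $w$, then $x$ and $y$ are joined in $\Gamma(A_w)$.*

PROOF. Take a counterexample with $w$ earliest, and then with the path $\pi$ shortest. Since $x$ is spared, $w\ne x,y$, and the second node of $\pi$ is a neighbour of $x$. Expand $\pi$ into a walk in $G$ within $A_w$, using a single edge for its first step and collider paths for the others.

Let $w'$ immediately precede $w$. By the choice of $w$, the walk does not lie in $A_{w'}$. By (2.2) it has a collider $q_0\notin A_{w'}$. There is then a directed path $q_0\to\cdots\to q_l=w$ avoiding $A_{w'}$. All its nodes except $w$ are later than $w$.

Following $\pi$, stepping to $q_0$ and continuing along this directed path shows that $x\to w$ is an edge of $G_\alpha$. So $x$ is adjacent to $q_l$ in $G$. If $x$ is adjacent to $q_i$, their edge has an arrowhead at $q_i$, because $\operatorname{ant}(x)\subseteq A_{w'}$. For $i>0$, Lemma 2.2(ii) then makes $x$ adjacent to $q_{i-1}$ in $G_\alpha$, and hence in $G$.

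Thus $x$ has an edge with an arrowhead at $q_0$. Since $q_0$ is a collider of the walk, $x$ is joined in $\Gamma(A_w)$ to the next node of $\pi$ after this collider. That node comes after the second node of $\pi$. So either $x$ is joined to $y$ or $\pi$ can be shortened, and both are contradictions. □

Given a set $U$, call an eligible node $v$ *$U$-free* if $U$ meets no pair open at $v$ and no pair formed by $v$ and a partner.

**THEOREM 7.2.** *Let $G$ be a maximal ancestral graph, with tiers and $F$ as in Section 2 and no restriction on $j$. Some admissible I.D. spares every node of $U$ if and only if repeated removal of $U$-free nodes, chosen in any order, exhausts $G$. In that case the removals construct such an I.D. in polynomial time.*

PROOF. An additional edge recorded during the removals was either a pair of partners when it was recorded, or a pair open at a node removed before. So if the removals exhaust $G$, they spare $U$.

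Conversely, suppose that $\alpha$ is admissible and $G_\alpha$ spares $U$. The last node of $\alpha$ is $U$-free by Lemma 2.2. By induction it suffices to show that $(G/v)_\alpha$ spares $U$ for every $U$-free node $v$.

Suppose instead that it has an edge between $x\in U$ and a node $y$ not adjacent to $x$ in $G$. Let $w$ be the later of the two. As in Lemma 4.2, there is a path from $x$ to $y$ in $\Gamma(A_w)$ whose interior nodes are later than $w$ or equal to $v$. Take a shortest one. Since $G_\alpha$ spares $x$, the path passes through $v$, and $v$ is earlier than $w$.

By Lemma 7.1, $x$ is joined to $v$ in $\Gamma(A_w)$. As $v$ is $U$-free, $x$ is a neighbour of $v$ and belongs to no pair open at $v$. By Lemma 4.1, $x$ is joined to the node following $v$ on the path. This gives a shorter path, a contradiction. □

When $G$ is undirected and there are no constraints, this question is closely related to the recognition of chordal probe graphs by Berry, Golumbic and Lipshteyn (2007).

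**8. Two limits on improvement.** The exponential time hypothesis states that, for some $\delta>0$, satisfiability of 3-CNF formulas in $N$ variables cannot be decided in time $O(2^{\delta N})$. It implies that a smallest vertex cover of a graph with $N$ vertices and $M$ edges cannot be found in time $2^{o(N+M)}$ [Impagliazzo, Paturi and Zane (2001)]. Like Chickering, Heckerman and Meek (2004), we encode a feedback problem.

**THEOREM 8.1.** *Smith's problem is NP-hard. Under the exponential time hypothesis it cannot be solved in time $2^{o(k)}n^{O(1)}$.*

PROOF. Let $D$ be a directed graph with $N$ vertices, $M$ arcs and no loops. Let $f$ be the least number of vertices meeting all its directed cycles. Form an I.D. $G$ with edges $s_i\leftarrow t_i\to y_i$ for each vertex $i$, and $y_h\to s_i$ for each arc $(h,i)$. Require the edges $y_h\to s_i$ to be kept and the edges $t_i\to s_i$ to be reversed. We show that $k=M+f$.

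In an admissible numbering, $y_h,s_i,t_i$ appear in this order for each arc $(h,i)$. This forces the $M$ additional edges $y_h\to t_i$. Let $X$ be the set of $i$ for which $y_i$ precedes $t_i$. Each $i\in X$ forces a further edge, between $y_i$ and $s_i$. If $(h,i)$ is an arc and $i\notin X$, then $y_h$ precedes $y_i$. So $X$ meets every directed cycle, and $k\ge M+f$.

Conversely, let $X$ meet every directed cycle. Number first the $y_i$ with $i\in X$. Then number the triples $s_i,t_i,y_i$ with $i\notin X$, in an order compatible with $D-X$. Finally number the pairs $s_i,t_i$ with $i\in X$. This numbering $\alpha$ is admissible.

The only nodes of $A_w$ later than $w$ are nodes $t_i$, and no two of these are joined. So each edge of $G_\alpha$ comes from a direct join or from a path through one $t_i$. Direct joins add only the edges $y_h\to t_i$. A later $t_i$ is joined to two nodes in $\Gamma(A_w)$ only when $w=s_i$, and then it adds only $y_i\to s_i$, for $i\in X$. Hence $k\le M+f$.

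Replacing each edge of an undirected graph by two opposite arcs makes $f$ the size of a smallest vertex cover. Since $k\le M+N$, both assertions follow. □

The second limit concerns $j$. Deciding whether $k$ elements can meet every set of a given family is W[2]-hard in $k$ [Downey and Fellows (1999)]. Unless FPT = W[2], no problem with this property can be solved in time $g(k)n^{O(1)}$ for a computable function $g$.

**THEOREM 8.2.** *If $j$ is unrestricted, deciding whether there is an admissible I.D. with at most $k$ additional edges is W[2]-hard in $k$. This holds even when $G$ is a disjoint union of directed paths with at most three nodes.*

PROOF. Call a path $a\to b\to d$ *costly* under a numbering if $b$ is the last of its three nodes. The number of additional edges of $G_\alpha$ is the number of costly paths.

Given a family of nonempty sets, take an isolated node $z$. For each element $e$ take a path $a_e\to b_e\to d_e$, and require $a_e$ and $d_e$ to precede $z$. For each set $S=\{e_1,\dots,e_s\}$ take $s$ new paths $a_i\to b_i\to d_i$, and put in $F$ the pairs

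$$(z,b_1),\qquad (a_i,b_{e_i})\ \ (i\le s),\qquad (d_i,b_{i+1})\ \ (i<s),\qquad (d_s,z).$$

Suppose no path belonging to $S$ is costly. Whenever $b_i$ follows $z$, so does $a_i$ or $d_i$, and in the second case $i<s$ and $b_{i+1}$ follows $z$. So some $a_i$ follows $z$, and the path of $e_i$ is costly. Take the elements with costly paths, together with one element from each set having a costly path. These meet every set, and there are no more of them than there are costly paths.

Conversely, let $X$ meet every set, and for each $S$ choose $l$ with $e_l\in X$. Number the nodes in the following order:

1. all $a_e$ and, for each $S$, the nodes $a_i$ with $i\neq l$ and the node $d_l$;
2. for each $S$, the nodes $b_{l+1},d_{l+1},\dots,b_s,d_s$;
3. the $b_e$ with $e\notin X$, then all $d_e$, then $z$;
4. for each $S$, the nodes $b_1,d_1,\dots,b_{l-1},d_{l-1},b_l,a_l$;
5. the $b_e$ with $e\in X$.

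This numbering is admissible, and only the paths of the elements of $X$ are costly. □

I do not know whether a polynomial time algorithm can always solve Smith's problem approximately, with a number of additional edges bounded by a polynomial in the optimum.
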